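\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Optimal Resource Allocation for Online Estimation\\ of Arbitrarily Drifting Bernoulli Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an agent that must report the biases of $n$ coins at each of $h$ time steps while observing one coin per step. The biases may change arbitrarily, and the agent has no model of the changes. We compare it with an informed agent that is told in advance how much every bias can move over every time interval. We first show that the minimax loss of the informed agent equals, up to a universal constant, the value of an explicit scheduling problem. Our main result is that not knowing the drift costs a factor of order exactly $\log n\cdot\log h$. A single policy has cumulative mean squared error within $O(\log n\log h)$ times that of the informed agent on every sequence of biases, with no additive term. No policy achieves a smaller order when $h$ is large and $\log_2^6h\le n\le h^{1/6}$. When the biases are driven by hidden random walks with arbitrary time-varying volatilities, the same policy is within $O(\log n\log h)$ of the optimal planner that knows the model.
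\end{abstract}

\section{Introduction}
This paper asks how well an agent can track $n$ changing coins when it sees one outcome per time step and knows nothing about how the coins change.

The question comes from active perception, where a few sensors must keep a human informed about a large, changing scene \cite{spaan,satsangi18}. The standard approach is to specify a partially observable Markov decision process (POMDP) and plan in it. Satsangi \cite{source} proposed learning the sensing policy online instead, and took the estimation of $n$ Bernoulli parameters under cumulative squared error as the basic case. For static biases, that paper proves that a greedy rule is the best fixed action sequence for an agent that knows them. It leaves changing biases open, and suggests that a bound on the change per step may be needed.

Drift alters the problem in two ways. First, the right allocation depends on how fast each coin is moving at the moment, so it changes over time. Second, movement can be hidden by the allocation itself. A coin whose bias switches quickly and randomly between $0.1$ and $0.9$ looks like a static fair coin to an agent that rarely visits it. The agent then suffers a large loss and has no evidence that it should look more often.

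We nevertheless make no assumption on the drift. We measure a policy against the minimax loss of an agent that knows when, where and by how much the biases can move. Our contributions are the following.
\begin{itemize}
\item We determine this minimax loss, up to a universal constant, for every sequence of biases. A fixed action sequence with moving averages attains it, even among adaptive policies with arbitrary estimators (Theorem~\ref{th:value}).
\item We give a policy that needs only $n$ and $h$ (Algorithm~\ref{alg:rank}) and is within $O(\log n\log h)$ of this loss on every sequence (Theorem~\ref{th:upper}).
\item We prove a matching lower bound for $n$ between a power of $\log h$ and a power of $h$. Both logarithms are necessary, and they multiply (Theorem~\ref{th:lower}).
\item We show that, for hidden random walks, the same policy is within $O(\log n\log h)$ of exact POMDP planning with the true model (Theorem~\ref{th:pomdp}).
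\end{itemize}

\section{Related Work}
Adaptive allocation for estimating several means is studied in \cite{antos,carpentier,aznag23,aznag26,source}. There the means are static, and the allocation adapts to unknown variances. Here it must adapt to unknown and changing drift.

Closest to our guarantee are results for one fully observed stream. Mazzetto and Upfal \cite{mazzetto} compete with the best window length under arbitrary unknown drift, and give a minimax lower bound in terms of prescribed drift bounds; see also \cite{huang}. Cumulative squared error is analyzed under bounded variation in \cite{baby} and under abrupt changes in \cite{gafni}. With one stream there is nothing to allocate. Our benchmark optimizes the windows and the observation schedule together.

Sensor scheduling for Kalman filters \cite{leny,dance} assumes known dynamics. Tripathi and Modiano \cite{tripathi} learn to schedule several sources whose costs are unknown functions of the age of information. They bound the regret against the best fixed policy, or against a dynamic one when the costs vary slowly. Multi-stream change detection with sampling control \cite{xu,kartzman} has our observation model, but concerns the delay in detecting one persistent change. We know of no earlier competitive guarantee, or matching lower bound, for tracking many noisy streams under unrestricted drift.

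Several of our tools have precedents. Our estimator follows Lepski's method and the intersection of confidence intervals \cite{lepski,goldenshluger}, in a form similar to ADWIN \cite{bifet}. Checks at many scales appear in non-stationary bandits \cite{auer,wei}, and staying with a stream while it looks suspicious appears in \cite{xu}. Our ranking of the arms, and its analysis one pair at a time, are modeled on move-to-front lists \cite{sleator,bentley}.

\section{Background}
We collect the inequalities used below. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, $[k]=\{1,\dots,k\}$, and $H_k=\sum_{j\in[k]}1/j$.

\paragraph{Concentration.} Suppose that coin outcomes are selected by a rule that depends only on the past. Let $\bar z$ be the mean of the first $j$ selected outcomes and $\bar p$ the mean of their biases. The Azuma--Hoeffding inequality gives
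\begin{equation}\label{eq:azuma}
\Pr(j\text{ outcomes are selected and }|\bar z-\bar p|>x)\le2e^{-2jx^2}.
\end{equation}
Let $N$ be a sum of indicators and $F$ the sum of their conditional probabilities given the past. Since $e^{F/2-N}$ is a supermartingale,
\begin{equation}\label{eq:chernoff}
\Pr(N<F/2-x)\le e^{-x}.
\end{equation}
We also use Pinsker's inequality, the chain rule for relative entropy, and the Burkholder--Davis--Gundy inequality \cite{burkholder}. The last says that a martingale $S$ started at $0$ with quadratic variation $N$ satisfies $\E\max S^4\le C\,\E N^2$.

\paragraph{Reciprocals.} For $X\sim\mathrm{Bin}(N,f)$, integrating the generating function over $[0,1]$ gives
\begin{equation}\label{eq:bin}
\E\frac1{1+X}\le\frac1{f(N+1)}.
\end{equation}
For positive $x_1,\dots,x_n$, Knopp's inequality \cite{knopp} states that
\begin{equation}\label{eq:knopp}
\sum_{r\in[n]}\frac r{x_1+\dots+x_r}\le2\sum_{r\in[n]}\frac1{x_r}.
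\end{equation}
Indeed, by Cauchy--Schwarz the $r$-th term is at most $\frac4{r(r+1)^2}\sum_{j\le r}j^2/x_j$, and $\sum_{r\ge j}\frac4{r(r+1)^2}\le2/j^2$.

\section{Problem Setting}
Let $n,h\ge2$. An arbitrary array $\bp=(p_{a,t})\in[0,1]^{n\times h}$ is fixed in advance and hidden from the agent. At each time step $t\in[h]$:
\begin{enumerate}
\item each coin (or \emph{arm}) $a$ produces an independent outcome $z_{a,t}\in\{0,1\}$ with mean $p_{a,t}$;
\item the agent announces predictions $\hat p_{a,t}$ for all $a\in[n]$, based on its earlier observations;
\item the agent chooses one arm $a_t$ and sees $z_{a_t,t}$.
\end{enumerate}
A policy $\pi$ determines both the predictions and the actions, and may be randomized. Its loss is
\[
L(\bp,\pi)=\E\sum_{t\in[h]}\sum_{a\in[n]}e_{a,t}^2,\qquad e_{a,t}=|\hat p_{a,t}-p_{a,t}|.
\]
The \emph{drift profile} of $\bp$ is the collection of oscillations
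\[
\omega_a(s,t)=\max_{s\le u,v\le t}|p_{a,u}-p_{a,v}|,\qquad a\in[n],\quad1\le s\le t\le h.
\]
They satisfy $\omega_a(s,t)\le\omega_a(s,u)+\omega_a(u,t)$ for $s\le u\le t$. Let $\mathcal C(\bp)$ be the set of arrays whose oscillations are at most those of $\bp$, for every arm and every interval. An agent that is told the drift profile has minimax loss
\[
L^*(\bp)=\inf_\pi\sup_{\bp'\in\mathcal C(\bp)}L(\bp',\pi).
\]
Our aim is to find one policy that makes $L(\bp,\pi)/L^*(\bp)$ small for all $\bp$ at once.

\section{From Loss Minimization to Scheduling}
We first replace $L^*$ by an explicit quantity. A \emph{schedule} is a fixed action sequence $\alpha\in[n]^h$. Let $N^\alpha_a(s,t)$ be the number of times in $[s,t)$ at which it selects $a$, and define
\[
\phi^\alpha_{a,t}=\min_{s\in[t]}\Big\{\omega_a(s,t)^2+\frac1{1+N^\alpha_a(s,t)}\Big\},\qquad
\OPT=\OPT(\bp)=\min_\alpha\sum_{a,t}\phi^\alpha_{a,t}.
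\]
For static biases this is the objective of \cite{source} with all variances set to one. By convexity, $\sum_a\phi^\alpha_{a,t}\ge n^2/(n+t-1)$, and hence
\begin{equation}\label{eq:floor}
\OPT\ge nH_h,\qquad\OPT\ge\tfrac12n\min(n,h).
\end{equation}

\begin{theorem}\label{th:value}
For every $\bp$, we have $c\,\OPT(\bp)\le L^*(\bp)\le\OPT(\bp)$.
\end{theorem}
\begin{proof}
Let $\alpha^*$ be an optimal schedule. For the upper bound, follow $\alpha^*$ and predict the mean of the $N$ observations in the minimizing interval, or $1/2$ if $N=0$. On $\mathcal C(\bp)$, this mean has bias at most $\omega_a(s,t)$ and variance at most $1/(4N)\le1/(1+N)$.

For the lower bound, write $\phi_{a,t}=\phi^{\alpha^*}_{a,t}$ and $\delta_{a,t}=\sqrt{\phi_{a,t}}/3\in(0,1/3]$. Let $s^*_{a,t}$ be the smallest $s\in[t]$ with $\omega_a(s,t)\le\delta_{a,t}$. A schedule $\alpha$ \emph{neglects} $(a,t)$ if $N_a^\alpha(s^*_{a,t},t)\le\delta_{a,t}^{-2}$.

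\emph{Step 1: every schedule neglects a third of the value.} Form $\tilde\alpha$ by following $\alpha$ or $\alpha^*$ according to a fair coin at each step. By Equation~\eqref{eq:bin}, $\E\phi^{\tilde\alpha}_{a,t}\le2\phi_{a,t}$. If $\alpha$ does not neglect $(a,t)$, then also $\E\phi^{\tilde\alpha}_{a,t}\le3\delta_{a,t}^2=\phi_{a,t}/3$. Since $\sum\phi^{\tilde\alpha}_{a,t}\ge\OPT$,
\begin{equation}\label{eq:neglect}
\sum_{(a,t)\text{ neglected by }\alpha}\phi_{a,t}\ge\OPT/3.
\end{equation}

\emph{Step 2: a prior on $\mathcal C(\bp)$.} We treat the arms independently and drop the index $a$. Using at time $t$ the starting point that is optimal at time $u\le t$ shows that $\delta_t\le\delta_u+\omega(u,t)$. Put
\[
\rho(u)=\min_{u\le v\le h}\{\delta_v+\omega(u,v)\}.
\]
Add a fictitious time $0$, with $\omega(0,0)=0$ and $\omega(0,t)=1$ for $t\ge1$. Define \emph{knots} backward, starting from the knot $h$. The knot preceding $\tau\ge1$ is the largest $\tau'<\tau$ with $\omega(\tau',\tau)\ge\rho(\tau)/8$. We call $(\tau',\tau]$ an \emph{epoch} of \emph{size} $\omega(\tau',\tau)$. By maximality, $\omega(\tau'+1,\tau)<\rho(\tau)/8$.

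For each integer $k\ge0$, define a process with $Y_k(0)=0$ as follows. If the epoch $(\tau',\tau]$ has size at least $2^{-k}$, let $Y_k(\tau)$ be a new independent uniform sign. Otherwise let $Y_k(\tau)=Y_k(\tau')$. Inside the epoch, set
\[
Y_k(t)=(1-\lambda_t)Y_k(\tau')+\lambda_tY_k(\tau),\qquad\lambda_t=\omega(\tau',t)/\omega(\tau',\tau).
\]
Let $X=\sum_k2^{-k}Y_k$ and $p'_t=\frac12+X(t)/12\in[\frac13,\frac23]$.

If $s<t$ are knots, only the terms with $2^{-k}\le\omega(s,t)$ change between them, so $|X(t)-X(s)|\le4\omega(s,t)$. The same bound follows for $s<t$ in one closed epoch, because $\omega(\tau',t)-\omega(\tau',s)\le\omega(s,t)$. Any interval splits into at most three such pieces. Hence $|p'_t-p'_s|\le\omega(s,t)$ for all $s<t$, and $\bp'\in\mathcal C(\bp)$.

\emph{Step 3: each bias depends on a recent sign.} Fix $t$, write $\delta=\delta_t$, and choose $k$ with $\delta/72<2^{-k}\le\delta/36$. Let $\tau'<t$ be the latest knot with $\omega(\tau',t)\ge\delta/4$, and let $\tau$ be the next knot. We claim that $(\tau',\tau]$ has size at least $2^{-k}$, that $\omega(\tau'+1,t)\le\delta$, and that $\lambda_t>1/2$ if $\tau\ge t$.

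If $\tau\ge t$, let $x=\omega(\tau'+1,\tau)$. Then $8x<\rho(\tau)\le\delta_\tau\le\delta+x$, so $x<\delta/7$. All three claims follow from $\omega(\tau',t)\ge\delta/4$.

If $\tau<t$, let $y=\omega(\tau,t)<\delta/4$. We have $\delta_v\ge\delta-y\ge y$ for $\tau\le v\le t$, and $\omega(\tau,v)\ge y$ for $v\ge t$. Thus $y\le\rho(\tau)\le\delta+y$. The size is at least $\max(y/8,\delta/4-y)\ge\delta/36$, and $\omega(\tau'+1,t)\le(\delta+y)/8+y\le\delta$. This proves the claims.

Now $Y_k(t)$ is a convex combination of at most two signs. By the claims, some sign $\xi$ drawn at $\tau$ or later has weight at least $1/2$ in it, and $\xi$ does not affect $p'$ before time $\tau'+1\ge s^*_t$. Flipping $\xi$ moves $p'_t$ by at least $\delta/864$, and moves every $p'_u$ by at most $\delta/216$.

\emph{Step 4: a neglected sign cannot be learned.} Fix any policy, and let $A$ be the event that its realized actions neglect $(a,t)$. Condition on all signs except $\xi$. Stop the interaction after the prediction at time $t$, or earlier if the agent requests an observation that would violate $A$. The stopped histories under $\xi=\pm1$ have relative entropy at most $\delta^{-2}\cdot\frac92(\delta/216)^2<10^{-4}$, so their total variation distance is at most $0.01$. Therefore $\hat p_{a,t}$ falls on the wrong side of the midpoint of the two possible biases with probability at least $(\Pr(A)-0.01)/2$. Averaging over the other signs gives
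\[
\E(\hat p_{a,t}-p'_{a,t})^2\ge c\,\phi_{a,t}\,(\Pr(A)-0.01).
\]
Sum over $(a,t)$ and apply Equation~\eqref{eq:neglect} to the realized actions.
\end{proof}

\section{Confidence Intervals and the Rank Policy}
We now construct a policy that does not know the drift profile. Let $\Lambda=\lceil3\ln h\rceil$.

\paragraph{Windows and ranks.} A \emph{run} $J$ is a set of successive observations of one arm. Write $\bar z_J$ for their mean, $\bar p_J$ for the mean of their biases, and $w_J=\sqrt{\Lambda/|J|}$. A run is \emph{consistent} if any two of its nonempty subruns satisfy
\[
|\bar z_J-\bar z_{J'}|\le2w_J+2w_{J'}.
\]
The \emph{window} of arm $a$ at time $t$ is the longest consistent suffix of its observations before $t$. Let $N_a(t)$ be its size. The prediction $\hat p_{a,t}$ is its mean, or $1/2$ if it is empty.

Let $s_a(t)$ be the time of the observation of $a$ just before the window, or $1-a$ if there is none. Subruns of consistent runs are consistent, so $s_a(t)$ is nondecreasing in $t$. The \emph{age} of $a$ is $u_a(t)=t-s_a(t)$. At each time, the $n$ ages are distinct positive integers. We say that $b$ is \emph{ahead of} $a$ at time $t$ if $u_b(t)\le u_a(t)$. The \emph{rank} $r_a(t)$ is the number of arms ahead of $a$, including $a$ itself.

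\paragraph{Tests.} Half of the steps sample arms in inverse proportion to their ranks. The other half look for hidden movement by observing an arm repeatedly. Set
\[
G=\lfloor\log_2n\rfloor+1,\qquad D=2048,\qquad\Gamma=2GD\Lambda.
\]
For $0\le i<G$, \emph{class} $i$ consists of the arms with current rank in $[2^i,2^{i+1})$. The even steps are assigned to the classes in cyclic order. The \emph{scales} are the integers $k\ge0$ with $4^k\le h$, and there are at most $\Lambda$ of them. Put
\[
\eta_k=2^{-k},\qquad\ell_k=\Lambda4^k,\qquad B_k=\Gamma4^k.
\]
Divide time into consecutive \emph{$k$-blocks} of length $B_k$. Each class owns $D\ell_k$ steps of a $k$-block, and a run of size $\ell_k$ has $w_J=\eta_k$.

A \emph{test} of scale $k$ on arm $a$ opens at the first step $t_0$ of a $k$-block and collects observations of $a$. After every $4^k$ of its observations, it is \emph{dismissed} if the mean of all its observations is within $16\eta_k$ of $\hat p_{a,t_0}$. It is \emph{complete} once it has $\ell_k$ observations. It closes when it is dismissed, when it is complete, or when its block ends. A test stays with the class that opened it, even if the rank of its arm changes.

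\begin{algorithm}[ht]
\caption{Rank policy for drifting Bernoulli processes}\label{alg:rank}
\begin{algorithmic}[1]
\Require $n$ and $h$
\For{$t=1,\dots,h$}
\State Compute the windows and ranks from all past observations, and predict the window means
\For{each scale $k$ with a $k$-block starting at $t$, and each class $i$}
\State Draw $a$ uniformly from class $i$; if $N_a(t)\ge2\ell_k$, open a test of scale $k$ on $a$
\EndFor
\If{$t$ is odd}
\State Observe arm $a$ with probability $1/(r_a(t)H_n)$
\Else
\State Serve the open test of smallest scale in the class that owns $t$ (if none, observe arm $1$)
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
For all $n,h\ge2$ and all $\bp\in[0,1]^{n\times h}$, the rank policy $\pi^r$ of Algorithm~\ref{alg:rank} satisfies
\[
L(\bp,\pi^r)\le C\ln n\,\ln h\cdot\OPT(\bp),
\]
and hence $L(\bp,\pi^r)\le C\ln n\,\ln h\cdot L^*(\bp)$.
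\end{theorem}

If $h\le n$, the claim follows from Equation~\eqref{eq:floor}, so assume $h>n$. Then $n^2\le2\,\OPT$. Let $\mathcal E$ be the event that every run has $|\bar z_J-\bar p_J|\le w_J$, and that every arm $a$ is observed at least
\[
\frac12\sum_{t\in I,\ t\text{ odd}}\frac1{r_a(t)H_n}-2\Lambda
\]
times in every interval $I\subseteq[h]$. By Equations~\eqref{eq:azuma} and~\eqref{eq:chernoff}, $\Pr(\mathcal E^c)\le3nh^2e^{-2\Lambda}\le3h^{-3}$.

The proof charges the loss to pairs of arms. Define
\[
U_{ab}(t)=\max(u_a(t),u_b(t)),\qquad\Psi=\sum_{t\in[h]}\sum_{a,b\in[n]}\frac1{U_{ab}(t)}=\sum_{t,a}\frac{2r_a(t)-1}{u_a(t)}.
\]
The first lemma says that when many arms have small ages, every schedule is expensive.

\begin{lemma}\label{lem:psi}
On $\mathcal E$, we have $\Psi\le12\,\OPT$.
\end{lemma}
\begin{proof}
Fix $t$ and a schedule $\alpha$. Let $x_a$ be $1+N_a(t)$ plus the number of times in $(s_a(t),t)$ at which $\alpha$ selects $a$. If $s_a(t)\ge1$, the last $N_a(t)+1$ observations of $a$ are inconsistent. Two of their subruns then have $|\bar p_J-\bar p_{J'}|>w_J+w_{J'}$, so $\omega_a(s_a(t),t)^2\ge1/(1+N_a(t))$. Considering $s\le s_a(t)$ and $s>s_a(t)$ separately gives $\phi^\alpha_{a,t}\ge1/x_a$.

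Number the arms by rank. The policy and the schedule each select one arm per step, and $u_r(t)\ge r$. Hence $x_1+\dots+x_r\le r+2u_r(t)\le3u_r(t)$. Equation~\eqref{eq:knopp} gives $\sum_rr/u_r(t)\le6\sum_a\phi^\alpha_{a,t}$. Sum over $t$.
\end{proof}

Next we give each pair a clock, which advances when $U_{ab}$ grows or shrinks by a constant factor:
\[
\mu_{ab}(t,t')=\sum_{v=t}^{t'-1}\Big[\frac1{U_{ab}(v)}+\ln\frac{U_{ab}(v)+1}{U_{ab}(v+1)}\Big].
\]
Both terms in the bracket are nonnegative, since ages grow by at most one per step.

\begin{lemma}\label{lem:clock}
We have $\sum_{a,b}\mu_{ab}(1,h)\le2\Psi$. Moreover, if $t<t'$, arm $b$ is ahead of $a$ at time $t'$, and $s_a(t')\ge t-U_{ab}(t)/4$, then $\mu_{ab}(t,t')\ge1/5$.
\end{lemma}
\begin{proof}
Telescoping gives $\mu_{ab}(1,h)\le2\sum_v1/U_{ab}(v)+\ln U_{ab}(1)-\ln U_{ab}(h)$. The sum $\sum_{a,b}\ln U_{ab}(t)$ is smallest when the ages are $1,\dots,n$, as they are at $t=1$. This proves the first claim.

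For the second, write $U=U_{ab}(t)$. If $t'-t\ge U/4$, the reciprocals sum to at least $\ln(5/4)$. Otherwise $U_{ab}(t')=t'-s_a(t')\le U/2$, and the logarithms sum to at least $\ln2$.
\end{proof}

The third lemma controls the loss due to small windows.

\begin{lemma}\label{lem:variance}
On $\mathcal E$, we have $\sum_{a,t}\min\{1,\Lambda/(1+N_a(t))\}\le C\Gamma\,\OPT$.
\end{lemma}
\begin{proof}
The times $t\le n$ contribute at most $n^2$. For $t>n$, let $\mathcal B_a(t)$ be the set of arms that are ahead of $a$ at some time in $[t-u_a(t)/2,t]$. All times in this interval are positive and later than $s_a(t)$. At least $u_a(t)/4-1$ of them are odd and earlier than $t$, and the rank of $a$ is at most $|\mathcal B_a(t)|$ throughout. On $\mathcal E$, therefore, $N_a(t)+3\Lambda\ge u_a(t)/(8H_n|\mathcal B_a(t)|)$, and
\[
\min\Big\{1,\frac\Lambda{1+N_a(t)}\Big\}\le\frac{4\Lambda}{N_a(t)+3\Lambda}\le32\Lambda H_n\sum_{b\in\mathcal B_a(t)}\frac1{u_a(t)}.
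\]
We bound the total of the last sum over $a$ and $t$. The terms with $U_{ab}(t)\le4u_a(t)$ total at most $4\Psi$.

For the other terms, fix $(a,b)$ and group the times $t$ by the last time $v<t$ at which $b$ was ahead of $a$. Every member of group $v$ satisfies $t-v\le v-s_a(t)$. If $t^*$ is its last member, every member has
\[
u_a(t)\ge v-s_a(t)\ge v-s_a(t^*)\ge t^*-v.
\]
There are at most $t^*-v$ members, so the group contributes at most $1$. Now let $t$ belong to group $v$, and let $v'$ label the next group. Then $v<t<v'$ and $s_a(v')\ge s_a(t)>t-U_{ab}(t)/4$, so $\mu_{ab}(t,v')\ge1/5$. Hence there are at most $1+5\mu_{ab}(1,h)$ groups.

The total is at most $14\Psi+n^2$. Apply Lemma~\ref{lem:psi} and $\Lambda H_n\le\Gamma$.
\end{proof}

The last lemma says that a large error with a large window was already present earlier.

\begin{lemma}\label{lem:persist}
On $\mathcal E$, suppose that $t'\le t$, $\omega_a(t',t)\le\eta_k$, $N_a(t)\ge2\ell_k$ and $e_{a,t}>6\eta_k$. Then $N_a(t')\ge N_a(t)-\ell_k$ and $|e_{a,t'}-e_{a,t}|\le9\eta_k$.
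\end{lemma}
\begin{proof}
By consistency, any run of size $\ell_k$ in a window has mean within $4\eta_k$ of the prediction. If the last $\ell_k$ observations before $t$ were all made in $[t',t)$, we would get $e_{a,t}\le(4+1+1)\eta_k$. So at least $N_a(t)-\ell_k\ge\ell_k$ observations of the window at $t$ precede $t'$. They also lie in the window at $t'$. A common run of size $\ell_k$ shows that the two predictions differ by at most $8\eta_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $Q$ be a $k$-block with first step $t_0\le h$, and let $Q^-$ and $Q^+$ be the previous and next $k$-blocks. We call the pair $(a,Q)$
\begin{itemize}
\item \emph{calm} if $Q^-\cup Q\cup Q^+\subseteq[h]$ and $p_{a,\cdot}$ oscillates by at most $\eta_k$ on $Q^-\cup Q$;
\item \emph{suspect} if it is calm, $N_a(t_0)\ge2\ell_k$ and $e_{a,t_0}>13\eta_k$;
\item \emph{stale} if it is suspect and $20\eta_k\le e_{a,t_0}\le80\eta_k$.
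\end{itemize}
Over all scales, let $Z$, $Z_{\rm sus}$ and $Z_{\rm st}$ count the pairs that are not calm, suspect and stale, respectively. Write $\mathcal L=\sum_{a,t}e_{a,t}^2$.

\emph{Step 1: few pairs are not calm.} At most $3n\Lambda$ pairs fail the condition $Q^-\cup Q\cup Q^+\subseteq[h]$. For any other pair that is not calm, every schedule $\alpha$ and every $t\in Q^+$ satisfy $\phi^\alpha_{a,t}\ge\min(\eta_k^2,1/(3B_k))=1/(3B_k)$. Charge $1/B_k$ to $(a,t)$ for each $t\in Q^+$. Since $B_k$ grows geometrically, $(a,t)$ receives at most $4\phi^\alpha_{a,t}$ in total. With Equation~\eqref{eq:floor}, this gives $Z\le C\,\OPT$.

\emph{Step 2: relate the loss to the counts.} We work on $\mathcal E$. Errors below $32\eta_k$, for the largest scale $k$, contribute at most $Cn$ to $\mathcal L$. For any other $(a,t)$, choose $k$ with $32\eta_k\le e_{a,t}<64\eta_k$, and let $Q$ be the $k$-block containing $t$. If $N_a(t)<3\ell_k$, then $e_{a,t}^2\le C\min\{1,\Lambda/(1+N_a(t))\}$, and Lemma~\ref{lem:variance} applies. Otherwise, Lemma~\ref{lem:persist} shows that $(a,Q)$ is stale or not calm. Each such pair accounts for a loss of at most $(64\eta_k)^2B_k=4096\,\Gamma$. Hence
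\begin{equation}\label{eq:loss}
\mathcal L\le C\Gamma\,\OPT+4096\,\Gamma Z_{\rm st}.
\end{equation}
Conversely, if $(a,Q)$ is suspect, Lemma~\ref{lem:persist} gives $e_{a,t}>4\eta_k$ for all $t\in Q^-$. Thus
\begin{equation}\label{eq:suspect}
\Gamma Z_{\rm sus}\le\sum_{a,t}\sum_k\eta_k^2\,\indic(4\eta_k<e_{a,t})\le\mathcal L/12.
\end{equation}

\emph{Step 3: complete tests advance the clocks.} Let $W$ be the sum of $r_a(t_0)$ over all complete tests on stale pairs. We show that $W\le C\,\OPT$ on $\mathcal E$.

Fix an arm $a$ and a residue of $k$ modulo $3$. The blocks of the corresponding stale pairs are disjoint. Otherwise two of them are nested, with scales $k\ge k'+3$. Lemma~\ref{lem:persist} at scale $k'$ would then make the error at the start of the larger block at least $11\eta_{k'}\ge88\eta_k$, which contradicts staleness.

Let $t_1<t_2<\cdots$ be the opening times of the complete tests on these pairs. Write $\ell^{(j)}$ and $\eta^{(j)}$ for the parameters of test $j$. Let $J_j$ be the last $\ell^{(j)}$ observations of $a$ before $t_j$, and let $J_j'$ be the next $\ell^{(j)}$. The latter lie in the block, because the test is complete. Then
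\[
|\bar z_{J_j}-\bar z_{J'_j}|\ge(20-4-2)\eta^{(j)}>4\eta^{(j)},
\]
so $J_j\cup J_j'$ is inconsistent.

Let $x\ge\ell^{(j)}$ be the number of observations of $a$ in $[t_j,t_{j+1})$. The window at $t_{j+1}$ cannot contain $J_j\cup J'_j$, so $2\ell^{(j+1)}\le N_a(t_{j+1})<x+\ell^{(j)}\le2x$. Hence $J_{j+1}$ lies in $[t_j,t_{j+1})$. The window at $t_{j+2}$ excludes the first observation of $J_{j+1}$, so $s_a(t_{j+2})\ge t_j$. By Lemma~\ref{lem:clock}, $\mu_{ab}(t_j,t_{j+2})\ge1/5$ for each of the $r_a(t_{j+2})$ arms $b$ ahead of $a$ at $t_{j+2}$. Therefore
\[
\sum_jr_a(t_j)\le2n+10\sum_b\mu_{ab}(1,h).
\]
Summing over arms and residues gives $W\le6n^2+60\Psi\le C\,\OPT$.

\emph{Step 4: tests on stale pairs tend to complete.} This step does not condition on $\mathcal E$. Call a test \emph{benign} if its pair is calm and not suspect, and \emph{costly} otherwise. This status is determined when the test opens. By Equation~\eqref{eq:azuma}, the probability that a test reaches its $j$-th checkpoint with sampling error above $2\eta_k$ is at most $2e^{-8j}$. So, conditionally on the history at its opening, a benign test uses at most $2\cdot4^k$ steps in expectation, and a test on a stale pair is dismissed with probability below $0.001$.

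Consider a test of class $i$ on a stale pair $(a,Q)$ of scale $k$. The benign tests of that class with smaller scales use, in expectation, at most $\sum_{k'<k}4^{k-k'}\cdot2\cdot4^{k'}\le2\ell_k$ steps of $Q$. They use more than $D\ell_k/4$ with probability at most $8/D$. Call $Q$ \emph{congested} for class $i$ if the costly tests of that class with smaller scales use at least $D\ell_k/2$ of its steps. The class owns $D\ell_k$ steps of $Q$. So, with conditional probability at least $1/2$, the test completes or $Q$ is congested.

A costly test of scale $k'$ uses at most $\ell_{k'}$ steps, and $\sum_{k>k'}2\ell_{k'}/(D\ell_k)\le1/D$. Hence the number of congested blocks for class $i$ is at most $1/D$ times the number of its costly tests.

Class $i$ has a fixed size, which is at most the rank of any of its members. The tested arm is uniform in the class. Weighting each test by the size of its class therefore turns expected counts of tests into expected counts of the pairs eligible for them. We obtain
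\begin{equation}\label{eq:stale}
\E Z_{\rm st}\le2\,\E W+\frac2D\,(\E Z_{\rm sus}+Z).
\end{equation}

\emph{Step 5: conclude.} Each of $\mathcal L$, $Z_{\rm sus}$ and $W$ is at most $nh\le h^2$, so $\mathcal E^c$ contributes at most $3$ to its expectation. Combining Steps 1 and 3 with Equations~\eqref{eq:loss}--\eqref{eq:stale},
\[
\E\mathcal L\le C\Gamma\,\OPT+\frac{8192}{12D}\,\E\mathcal L=C\Gamma\,\OPT+\frac13\,\E\mathcal L.
\]
Since $\Gamma\le C\ln n\ln h$, the first claim follows. The second follows from Theorem~\ref{th:value}.
\end{proof}

\begin{remark}
The policy runs in time polynomial in $n$ and $h$. The bound in terms of $\OPT$ holds, with the same proof, for any independent outcomes in $[0,1]$ with means $p_{a,t}$.
\end{remark}

\section{Optimality of the Rank Policy}
The rank policy divides its effort among about $\log n$ classes and about $\log h$ scales. We now show that the resulting factor cannot be avoided.

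\begin{theorem}\label{th:lower}
There is a universal $h_0$ such that, if $h\ge h_0$ and $(\log_2h)^6\le n\le h^{1/6}$, then for every policy $\pi$ there is a $\bp\in[\frac14,\frac34]^{n\times h}$ with
\[
L(\bp,\pi)\ge c\ln n\,\ln h\cdot\OPT(\bp).
\]
In this range, therefore,
\[
\inf_\pi\sup_{\bp}\frac{L(\bp,\pi)}{L^*(\bp)}=\Theta(\ln n\,\ln h).
\]
\end{theorem}

The proof uses a random instance. All biases equal $1/2$ except during rare disturbances, in which one bias oscillates around $1/2$. The disturbances occur in groups of many sizes and at many amplitudes. They are separated by nested pauses, which let an informed schedule recover cheaply but say nothing about the next disturbance.

\paragraph{Parameters.} Let $g=\lfloor\log_4(n/2)\rfloor$ and $M_i=2^{g+i}$ for $0\le i\le g$. Choose disjoint \emph{groups} of arms of sizes $M_1,\dots,M_g$, which is possible because $2M_g\le n<8M_g$. Let $d$ and $R$ be the powers of two with
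\[
\tfrac1{32}\log_2h<d\le\tfrac1{16}\log_2h,\qquad\tfrac12\gamma gd<R\le\gamma gd,
\]
where $\gamma\in(0,1)$ is a universal constant chosen below. For large $h$, we have $R\ge1$ and $M_0\ge d^3$. Let $\mathcal K=\{2^{d+1},2^{d+2},\dots,2^{2d}\}$, a set of size $d$.

\paragraph{Trials.} A \emph{trial} is an interval of $T=RM_g4^d$ steps. For $i\in[g]$ and $\kappa\in\mathcal K$, divide it into \emph{spans} of length $RM_i\kappa$, and divide each span into $M_i/d$ \emph{cells} of length $Rd\kappa$. All spans and cells are dyadic subintervals of the trial.

Each trial has at most one disturbance, independently of the other trials. Group $i$ is chosen with probability $2^{-i}$, and with the remaining probability nothing happens. Given $i$, choose uniformly an arm $a$ in the group, a value $\kappa\in\mathcal K$, and then a span $J$. On each cell of $J$, the bias of $a$ is $\frac12\pm\kappa^{-1/2}$, with independent uniform signs.

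\paragraph{Phases.} A \emph{$0$-phase} consists of $M_0$ trials, each followed by a pause of length $T$. For $j\in[g]$, a \emph{$j$-phase} consists of four $(j-1)$-phases followed by a pause as long as all four together. A $j$-phase thus has length $T_j=2\cdot8^jM_0T$, and $T_g=2R\,64^g4^d\le Rh^{5/8}$.

The horizon consists of an initial pause, of length in $[T_g,2T_g)$, followed by $P$ consecutive $g$-phases. For large $h$, we have $P\ge\ln h$. The number of trials is $m=P4^gM_0$.

\begin{lemma}\label{lem:cheap}
For this random instance, $\E\,\OPT\le CmgM_0$.
\end{lemma}
\begin{proof}
We exhibit a schedule. During a trial with a disturbance and the pause after it, observe the disturbed arm. During the final pause of a $j$-phase $X$ with $1\le j<g$, cycle through the set $A(X)$ of arms disturbed in $X$. During the initial pause and the final pause of each $g$-phase, cycle through all arms. Other actions are arbitrary. We bound $\phi^\alpha_{a,t}$ by the first of the following cases that applies.

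\emph{Case 1: $t$ is in the initial pause.} The total is at most $n^2H_h$.

\emph{Case 2: $a$ has not yet been disturbed in the current $g$-phase.} The pause before this phase gives $\phi^\alpha_{a,t}\le2n/T_g$. Cases 1 and 2 together contribute at most $CPn^2\le CmM_0$.

\emph{Case 3: $t$ is in the trial of the latest disturbance of $a$, or in the pause of length $T$ after it.} Start the interval at the last change of the bias. A disturbance in group $i$ then costs at most $(M_i/d+1)H_h\le CM_i$. The expected total is at most $Cm\sum_i2^{-i}M_i=CmgM_0$.

\emph{Case 4: $t$ is in the same $1$-phase as that disturbance.} Then $\phi^\alpha_{a,t}\le1/T$, for a cost of at most $T_1/T=16M_0$ per disturbance.

\emph{Case 5: all remaining pairs.} Let $X$ be the largest phase that contains the latest disturbance of $a$ and ends before $t$. It is a $j$-phase with $1\le j<g$, and $t$ lies in the $(j+1)$-phase containing it. The final pause of $X$ gives $\phi^\alpha_{a,t}\le2|A(X)|/T_j$, so $X$ accounts for at most $16|A(X)|^2$.

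The groups $i\le j$ contain at most $2M_j$ arms. The number of disturbances in $X$ that hit larger groups is binomial, with mean at most $4^jM_02^{-j}=M_j$. Hence $\E|A(X)|^2\le CM_j^2=C4^jM_0^2$. There are $m/(4^jM_0)$ such phases, so each $j$ contributes at most $CmM_0$.
\end{proof}

We turn to the online agent. Fix a trial and an arm $a$ in group $i$. For a span $J$ with parameter $\kappa$, define
\[
I(a,J)=\sum_{\text{cells }E\subseteq J}(N_E/\kappa)^2,
\]
where $N_E$ is the number of observations of $a$ in $E$. This quantity measures the information collected about a disturbance of $a$ on $J$. The next lemma says that, on average, an observation is useful for only a bounded number of values of $\kappa$.

\begin{lemma}\label{lem:packing}
If $a$ is observed $N$ times in the trial, then $\sum_{\kappa\in\mathcal K}\sum_J\kappa\min\{1,I(a,J)\}\le6N$.
\end{lemma}
\begin{proof}
Since $\min\{1,\cdot\}$ is subadditive, we may split the cells into families and bound each family separately. The cells with $N_E<\kappa/d$ contribute at most $\sum_EN_E^2/\kappa\le N/d$ for each $\kappa$, and so at most $N$ in total.

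In every other cell, the observations of $a$ have density at least $1/(Rd^2)$. As in the Calder\'on--Zygmund decomposition, consider the maximal dyadic subintervals $F$ of the trial with at least this density. They are disjoint, each remaining cell lies in one of them, and $|F|\le Rd^2N_F$, where $N_F$ counts the observations of $a$ in $F$.

Fix $F$ and $\kappa$. If the spans are no longer than $F$, the cells in $F$ contribute at most
\[
\kappa\cdot\frac{|F|}{RM_i\kappa}\le\frac{d^2N_F}{M_i}\le\frac{N_F}d.
\]
Otherwise $F$ lies in a single span, and they contribute at most $\min(\kappa,N_F^2/\kappa)$. Summed over powers of two, the last expression is at most $4N_F$. Each $F$ thus contributes at most $5N_F$.
\end{proof}

Condition on the history before the trial. Let $\mathbb P_0$ be the law of the interaction when the trial has no disturbance.

\begin{lemma}\label{lem:hidden}
There is a universal $\varepsilon\in(0,1)$ such that, for large $h$, the expected loss in the trial given the disturbance $(i,a,\kappa,J)$ is at least
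\[
\tfrac34RM_i\big(\tfrac34-\mathbb P_0(I(a,J)>\varepsilon)\big).
\]
\end{lemma}
\begin{proof}
Let $\mathbb P_1$ be the law with this disturbance, averaged over the signs, and put $\delta=\kappa^{-1/2}\le1/4$. Within a cell $E$, let $S_E$ be the running sum of $2z-1$ over the observations of $a$. The posterior mean of the sign of $E$ is $\nu=\tanh(S_E\operatorname{artanh}2\delta)$, so $|\nu|\le3\delta|S_E|$. The posterior variance of the bias is $\delta^2(1-\nu^2)$. Let $A$ be the event that $|S_E|\le1/(6\delta)$ at all times in all cells of $J$. The expected loss is then at least $\frac34\delta^2|J|\,\mathbb P_1(A)=\frac34RM_i\,\mathbb P_1(A)$.

Stop the trial as soon as the running value of $I(a,J)$ exceeds $\varepsilon$. For large $h$, the stopped counts satisfy $\delta^4\sum_EN_E^2\le(\sqrt\varepsilon+1/\kappa)^2\le4\varepsilon$. Under $\mathbb P_0$, each stopped $S_E$ is a martingale with quadratic variation $N_E$. The Burkholder--Davis--Gundy inequality gives
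\[
\delta^4\,\E_0\sum_E\max S_E^4\le C\varepsilon.
\]
By Markov's inequality, $\mathbb P_0(A^c,\ I(a,J)\le\varepsilon)\le C\varepsilon$.

Under $\mathbb P_1$, the next observation of $a$ in $E$ has conditional mean $\frac12+\delta\nu$. By the chain rule, the relative entropy of the stopped history under $\mathbb P_0$ with respect to $\mathbb P_1$ is at most
\[
C\delta^4\,\E_0\sum_EN_E\max S_E^2\le C\delta^4\,\E_0\sum_E\big(N_E^2+\max S_E^4\big)\le C\varepsilon.
\]
The event $A\cap\{I(a,J)\le\varepsilon\}$ is determined by the stopped history. Pinsker's inequality therefore gives $\mathbb P_1(A)\ge\mathbb P_0(I(a,J)\le\varepsilon)-C\sqrt\varepsilon$. Choose $\varepsilon$ so that the last term is at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Set $\gamma=\varepsilon/24$. Fix a trial and condition on the earlier history, which is independent of its disturbance. Let $O_i$ be the number of observations of group $i$ in the trial. Let $y_i$ be the average of $\mathbb P_0(I(a,J)>\varepsilon)$ over the random choice of $(a,\kappa,J)$ given $i$. For each $\kappa$ there are $T/(R\kappa)$ pairs $(a,J)$, so Lemma~\ref{lem:packing} gives
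\[
y_i\le\frac R{\varepsilon dT}\,\E_0\sum_{a,\kappa,J}\kappa\min\{1,I(a,J)\}\le\frac{6R\,\E_0O_i}{\varepsilon dT}.
\]
Since $\sum_iO_i\le T$, we get $\sum_iy_i\le6R/(\varepsilon d)\le g/4$. By Lemma~\ref{lem:hidden}, the expected loss in the trial is at least
\[
\sum_{i\in[g]}2^{-i}\cdot\tfrac34RM_i\big(\tfrac34-y_i\big)\ge\tfrac38RgM_0.
\]
Summing over the $m$ trials and using Lemma~\ref{lem:cheap} gives $\E L(\bp,\pi)\ge cR\,\E\,\OPT(\bp)$. Some $\bp$ in the support therefore has $L(\bp,\pi)\ge cR\,\OPT(\bp)$, and $R\ge c\ln n\ln h$. The last statement follows from Theorems~\ref{th:value} and~\ref{th:upper}.
\end{proof}

\subsection{Extensions}
Theorem~\ref{th:upper} holds for every sequence. The same policy therefore inherits any bound on $\OPT$, up to the factor $C\ln n\ln h$.

\paragraph{Abrupt and gradual drift.} Draw a schedule with independent actions, selecting $a$ with probability $f_a$, and apply Equation~\eqref{eq:bin}. If arm $a$ is piecewise constant with $S_a$ pieces, the choice $f_a\propto\sqrt{S_a}$ gives
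\[
\OPT\le H_h\Big(\sum_a\sqrt{S_a}\Big)^2.
\]
If instead $|p_{a,t+1}-p_{a,t}|\le\lambda_a$ with $\lambda_a>0$, take $f_a=\frac1{2n}+\frac12\lambda_a^{2/5}/\sum_b\lambda_b^{2/5}$ and intervals of length $\min(t-1,\lfloor(\lambda_a^2f_a)^{-1/3}\rfloor)$. This gives
\[
\OPT\le Ch\Big(\sum_a\lambda_a^{2/5}\Big)^{5/3}+2n^2H_h.
\]
This covers the Lipschitz setting proposed in \cite{source}, with rates that are unknown and differ between arms.

\paragraph{Planning with the true model.} Let $p_{a,t}=\frac12+\frac14\sin\theta_{a,t}$. Each $\theta_{a,1}$ is uniform on the circle, and $\theta_{a,t}-\theta_{a,t-1}\sim\mathcal N(0,q_{a,t})$, all independently. The volatilities $q_{a,t}>0$ are arbitrary, so the model allows quiet periods, slow drift and jumps. Let $L^{\rm plan}(q)=\inf_\pi\E L(\bp,\pi)$ be the optimal value of this POMDP when $q$ is known.

\begin{theorem}\label{th:pomdp}
For every $q$, we have $\E L(\bp,\pi^r)\le C\ln n\,\ln h\cdot L^{\rm plan}(q)$.
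\end{theorem}
\begin{proof}
By Theorem~\ref{th:upper}, it suffices to show that $\E\,\OPT\le C\,\E L(\bp,\pi)$ for every policy $\pi$. We use the van Trees argument \cite{gill}. Fix $(a,t)$ and drop the index $a$. Put $V(s,t)=q_{s+1}+\dots+q_t$, and let $\bar N(s)$ be the expected number of observations of $a$ in $[s,t)$ under $\pi$.

For $2\le s\le t$, define a direction by $v_u=0$ for $u<s$ and $v_u=V(s-1,u)/V(s-1,t)$ for $s\le u\le t$. For $s=1$, take $v\equiv1$ and interpret $1/V(0,t)$ as $0$. Let $\mathcal S$ be the derivative, along $v$, of the log joint density of $(\theta_1,\dots,\theta_t)$ and the history. Its prior part has variance $1/V(s-1,t)$. Its likelihood part is a martingale given $\theta$, with variance at most $1/3$ per observation of $a$ in $[s,t)$. So $\E\mathcal S^2\le1/V(s-1,t)+\bar N(s)$. Integration by parts gives
\[
\E\big[(\hat p_t-p_t)(\mathcal S\cos\theta_t-\sin\theta_t)\big]=\tfrac14\E\cos^2\theta_t=\tfrac18,
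\]
and Cauchy--Schwarz gives $\E e_{a,t}^2\ge1/(64(1+\E\mathcal S^2))$. Take the smallest $s$ with $V(s,t)\le1/(1+\bar N(s))$. Then $1/V(s-1,t)\le2+\bar N(s)$, so $\E e_{a,t}^2\ge c/(1+\bar N(s))$.

Now draw a schedule $\alpha$ independently of $\bp$, with independent actions that have the same marginal laws as those of $\pi$. Doob's inequality gives $\E\,\omega(s,t)^2\le V(s,t)$. Also,
\[
\E\frac1{1+N^\alpha(s,t)}\le\int_0^1e^{-\bar N(s)(1-x)}\,dx\le\frac2{1+\bar N(s)}.
\]
Thus $\E\phi^\alpha_{a,t}\le3/(1+\bar N(s))\le C\,\E e_{a,t}^2$. Sum over $(a,t)$.
\end{proof}

\section{Discussion and Future Work}
We have shown that an agent with no model can monitor $n$ arbitrarily changing coins within a factor $O(\log n\log h)$ of an agent that knows the whole drift profile, and that this factor is optimal over a wide range of $n$.

Several questions remain. The lower bound does not cover very small or very large $n$, and we do not claim that the factor in Theorem~\ref{th:pomdp} is optimal for random walks. Our benchmark takes the worst case over outcome variances, so it does not capture the gains from small variances that drive the static problem. The constants in Algorithm~\ref{alg:rank} were chosen for the proof, and we have not evaluated the policy empirically. Selecting several arms per step, coordinating several agents, and exploiting dependence between arms are natural next steps.

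\end{document}
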